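\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\e}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\PC}{PC}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{conjecture}{Conjecture}
\newtheorem{remark}{Remark}

\begin{document}

\title{Shallow nets cannot beat greedy on random graphs,\\ unless connectivity has sublogarithmic depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Abbe and Sandon suggested that deep learning should fail at global tasks on random graphs without short cycles. This paper proves such failures for all polynomial-size nets of small depth, whatever their architecture, weights or training. The only assumption is a worst-case one: that graph connectivity requires polynomial-size threshold circuits to have logarithmic depth.

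The main result is a sharp threshold for a search problem. In a random $d$-regular graph with $d$ large, the greedy algorithm finds an independent set of density about $(\ln d)/d$, half of the optimum. Constant-depth nets match this density, and we show that they cannot exceed it by any constant factor. This barrier was known for algorithms that are stable under perturbations of the input, which nets need not be. We also show that depth $\Theta(\log\log n)$ is necessary and sufficient for the connectivity problem posed by Abbe and Sandon, and that the lower bound extends to their community detection problem.

The proofs hide a worst-case instance of pointer chasing inside the tree-like neighborhoods of a graph. For search problems, we graft a graph of logarithmic size onto the input. On the graft, computational indistinguishability becomes statistical, and the outputs of the net form a non-signaling family of distributions. An overlap gap argument then applies to this family.
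\end{abstract}

\tableofcontents

\section{Introduction}

Abbe and Sandon \cite{AS18} proved that descent algorithms with enough noise, or with limited memory per sample, cannot learn function distributions of low cross-predictability. Some restriction is needed in such results, since SGD on a suitable net can emulate any efficient learner \cite{AS20}.

In Section 3 of \cite{AS18}, they proposed a second source of difficulty. If a random graph has no short cycles, its small subgraphs say almost nothing about its global structure, and a net should have nothing to build on. Their theorems do not cover this case. Here we restrict the depth of the net, leave the training arbitrary, and ask how much global structure the net can exploit. We consider a search problem and a decision problem.

\subsection{Finding independent sets}

For large $d$, the largest independent set of a random $d$-regular graph has density about $2(\ln d)/d$ \cite{FL92}. The greedy algorithm reaches about $(\ln d)/d$. Whether an efficient algorithm can gain a constant factor over greedy is the sparse form of a question of Karp \cite{Kar76}. The problem is also a benchmark for neural solvers \cite{SBK22,AR23}.

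The known explanations of the factor two apply to algorithms whose output changes little when the graph changes little. A net need not behave in this way, even at constant depth. It can hash the whole adjacency matrix and use the result as its random seed, so that changing one edge changes everything. We show that the factor two holds for such nets nevertheless, by a reduction from a worst-case problem.

\subsection{Deciding connectivity without short cycles}

The distribution $AER(n,d,r)$ of \cite{AS18} is obtained from the Erd\H{o}s--R\'enyi graph $G(n,d/n)$ by {\it pruning}: as long as there is a cycle of length less than $r$, pick one uniformly and delete a uniformly chosen edge of it. Take $d=10\ln n$ and $r=\sqrt{\ln n}$. Abbe and Sandon expected randomly initialized deep learning to fail at telling $AER(n,d,r)$ from a randomly relabeled disjoint union of two samples of $AER(n/2,d,r)$. They expected the same for pruned block models. We determine the depth at which the first task becomes possible.

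\subsection{Insights about the failures}

A net of constant depth can follow a constant number of edges from every vertex and aggregate what it sees. It is believed that it cannot follow $k$ edges when $k$ grows. If so, it cannot tell which of two deep trees hangs from a given vertex, and we can rewire the graph without its noticing. For a decision problem, a long sequence of such changes turns one distribution into the other.

This is not enough for the search problem. It shows that the outputs on two neighboring graphs {\it look} alike to shallow tests, whereas the overlap gap argument needs solutions that {\it are} close. We bridge the two by a change of scale. Rewiring lets us graft onto the input any graph $H$ of high girth and degree at most $d$ on $\log n$ vertices. The net has to solve $H$ as well as it solves the rest of the graph. Since every test on $\log n$ bits is a small shallow net, its outputs on neighboring grafts are close in total variation away from the change, and can be coupled.

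\subsection{Related works}

{\bf Overlap gaps.} Gamarnik and Sudan \cite{GS17} showed that local algorithms are suboptimal for independent sets in random regular graphs, and Rahman and Vir\'ag \cite{RV17} obtained the sharp factor two. These bounds apply to message-passing nets \cite{Gam23}. On Erd\H{o}s--R\'enyi graphs there are lower bounds for low-degree polynomials and AND/OR circuits \cite{GJW24}, and for a shallow quantum algorithm \cite{FGG20}. The low-degree bound was made sharp by Wein \cite{Wei22} and strengthened by Huang and Sellke \cite{HS25}. These results are unconditional, but none covers threshold circuits. Our Proposition \ref{prop:ogp} uses a version of Wein's forbidden structure, and a positive correlation argument in the spirit of \cite{HS25}.

Vafa and Vaikuntanathan \cite{VV25} derived hardness of two other random optimization problems from worst-case lattice assumptions. To our knowledge, no earlier reduction from a worst-case problem reaches the greedy threshold for independent sets.

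{\bf Locality from lower bounds.} Exchanging isomorphic neighborhoods layer by layer is an idea from finite model theory \cite{GS00,AMSS12}. Ghaffari, Kuhn and Uitto \cite{GKU19} used a related construction to transfer distributed lower bounds to massively parallel computation. Their transfer requires the algorithm to be component-stable, which is a real restriction \cite{CDP21}. We make no such assumption. Non-signaling distributions were introduced in distributed computing to bound the power of quantum algorithms \cite{GKM09,AF14}.

{\bf Connectivity and neural nets.} Sanford, Hsu and Telgarsky \cite{SHT24} gave conditional depth lower bounds for transformers that decide connectivity on worst-case graphs. Abbe et al.\ \cite{ABL24} proved a lower bound for gradient descent on a task involving unions of cycles. Those inputs have large diameter. Random graphs have small diameter, and their components can be found in $O(\log\log n)$ parallel rounds \cite{ASW19}.

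\section{Results}

\subsection{Definitions and models}

A {\it net} is a directed acyclic graph of linear threshold gates with arbitrary real weights. Its size is the number of gates, and its depth is the largest number of gates on a path. A graph is given to a net as an adjacency matrix. A quantity is {\it negligible} if it is $n^{-\omega(1)}$.

\begin{remark}
A layer of a ReLU network, or of a transformer with logarithmic precision, is simulated on finite-precision numbers by a net of constant depth and polynomial size; see \cite{MS23}. So our results apply to these architectures with the same order of depth. They hold for all weights, and therefore for every initialization and training algorithm.
\end{remark}

\begin{definition}
The pointer chasing problem $\PC(w,k)$ takes the matrices of $k$ permutations $\pi_1,\dots,\pi_k$ of $[w]$, and asks whether their product $\pi_k\circ\dots\circ\pi_1$ fixes $1$. A sequence $k=k(n)\le n$ is out of reach for depth $\Delta=\Delta(n)$ if, for all constants $\gamma,C>0$ and all large $n$, no net of depth $\Delta+C$ and size $n^C$ solves $\PC(\lceil n^\gamma\rceil,k)$ on every input.
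\end{definition}

Our theorems are reductions: each says that a net fails, provided some $k$ is out of reach. The corollaries use the following assumption.

\begin{conjecture}\label{conj}
For every $C$ there is $\delta>0$ such that, for all large $w$, every net of size at most $w^C$ that solves $\PC(w,w)$ has depth at least $\delta\log w$.
\end{conjecture}

The problem $\PC(w,w)$ is connectivity in a union of paths, and is complete for logarithmic space \cite{CM87}. Conjecture \ref{conj} is the counterpart for nets of the one-versus-two cycle conjecture of parallel computation \cite{GKU19,NS22}. It also follows from the belief that the formulas of size $w^{O(\log w)}$ given by repeated squaring are optimal; see \cite[Section 1.2]{Ros24}.

\begin{lemma}\label{lem:reach}
Under Conjecture \ref{conj}, if $k\to\infty$, $k=n^{o(1)}$ and $\Delta=o(\log k)$, then $k$ is out of reach for depth $\Delta$.
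\end{lemma}

\begin{proof}
With rows and columns suitably permuted, $w^2$ copies of a net for $\PC(w,k)$ compute the whole product matrix. A $k$-ary tree of these, with $\lceil\log w/\log k\rceil$ levels, solves $\PC(w,w)$. For $w=\lceil n^\gamma\rceil$, a net of depth $\Delta+C$ and size $n^C$ would thus give polynomial size and depth $o(\log w)$.
\end{proof}

A vertex is {\it $k$-tree-like} if the non-backtracking walks of length at most $k+1$ from it all have distinct endpoints. To {\it run} a net on a graph $G$ means to relabel the vertices uniformly at random, evaluate the net, and transfer its outputs back to the vertices of $G$.

\begin{definition}
Let $\Hc(m,d,k)$ be the set of graphs on $[m]$ with maximum degree at most $d$ and no cycle of length at most $2k+1$. Let $\Sigma$ be a finite set. A family $(\mu_H)_{H\in\Hc(m,d,k)}$ of distributions on $\Sigma^m$ is non-signaling with error $\eta$ if the following holds whenever $H$ and $H+ij$ are in $\Hc(m,d,k)$. The joint laws under $\mu_H$ and $\mu_{H+ij}$ of the labels at $H$-distance more than $k$ from $\{i,j\}$ are within $\eta$ in total variation.
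\end{definition}

\subsection{Negative results}

\begin{theorem}\label{thm:is}
For every $\e>0$ there is $d_0$ such that the following holds for each fixed $d\ge d_0$. Let $k\le \ln\ln n/(30\ln d)$ be out of reach for depth $\Delta$. Let $G$ be any $d$-regular graph on $n$ vertices, all but $o(n)$ of which are $k$-tree-like. Run a net of polynomial size and depth $\Delta$ on $G$. The probability that it outputs an independent set of size at least
\[
(1+\e)\frac{\ln d}{d}\,n
\]
is negligible.
\end{theorem}

\begin{corollary}\label{cor:is}
Assume Conjecture \ref{conj}, and let $d\ge d_0(\e)$. On a uniformly random $d$-regular graph, a net of polynomial size and depth $o(\log\log\log n)$ finds an independent set of density $(1+\e)(\ln d)/d$ with probability $o(1)$.
\end{corollary}

Theorem \ref{thm:is} comes from a principle that does not depend on the problem being solved. Consider a net that outputs a label $X_v\in\Sigma$ for each vertex, and one more bit $s$ called the {\it flag}. One should think of the flag as reporting that the labels form a good solution.

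\begin{theorem}\label{thm:ns}
Fix $d\ge3$ and $\Sigma$. Let $m=O(\log n)$, and let $k=o(\log n)$ be out of reach for depth $\Delta$. Let $G$ be a $d$-regular graph on $n$ vertices, at least half of which are $k$-tree-like. Let $v_1,\dots,v_m$ be $k$-tree-like vertices with disjoint balls of radius $k+1$. Suppose that a net $\N$ of polynomial size and depth $\Delta$, run on $G$, has $s=1$ with probability at least $n^{-O(1)}$.

Then there is a non-signaling family $(\mu_H)_{H\in\Hc(m,d,k)}$ with negligible error such that, for every $H$:
\begin{enumerate}
\item[(i)] the $i$-th marginal of $\mu_H$ is at negligible distance from the law of $X_{v_i}$ given $s=1$ when $\N$ is run on $G$;
\item[(ii)] every labeling in the support of $\mu_H$ is the restriction, to an induced copy of $H$ in some $d$-regular graph, of an output of $\N$ with $s=1$.
\end{enumerate}
\end{theorem}

For the decision problem, let $n$ be even and let $\sigma\in\{\pm1\}^n$ be balanced. Define $AER_\lambda(n,d,r)$ by including each edge $uv$ independently with probability $(1+\lambda\sigma_u\sigma_v)d/n$, pruning the cycles of length less than $r$, and relabeling at random. Then $\lambda=0$ gives $AER(n,d,r)$, and $\lambda=1$ gives the union of two independent samples of $AER(n/2,d,r)$. The other values give pruned block models.

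\begin{theorem}\label{thm:aer}
Let $1\le d\le(\ln n)^{O(1)}$, $r=o(\ln n/\ln\ln n)$ and $\lambda\in[-1,1]$. Let $k\le\min(r/6,(\ln n)^{1/3})$ be out of reach for depth $\Delta$. The probabilities that a net of polynomial size and depth $\Delta$ accepts $AER_\lambda(n,d,r)$ and $AER_0(n,d,r)$ differ by at most $n^{-1/20+o(1)}$.
\end{theorem}

Taking $k=\lfloor(\ln n)^{1/3}\rfloor$ in Lemma \ref{lem:reach} gives the following.

\begin{corollary}\label{cor:aer}
Assume Conjecture \ref{conj}, and let $d=10\ln n$ and $r=\sqrt{\ln n}$. However it is trained, a net of polynomial size and depth $o(\log\log n)$ tells $AER_\lambda$ from $AER_0$ with accuracy at most $1/2+n^{-1/20+o(1)}$.
\end{corollary}

\subsection{Necessary limitations of negative results}

The density in Corollary \ref{cor:is} and the depth in Corollary \ref{cor:aer} cannot be improved. This follows from standard algorithms.

\begin{proposition}\label{prop:pos}
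(a) For every $\e>0$ and large fixed $d$, a net of constant depth and polynomial size finds an independent set of density $(1-\e)(\ln d)/d$ in a random $d$-regular graph with probability $1-o(1)$.

(b) For $d=10\ln n$ and $r=\sqrt{\ln n}$, a net of depth $O(\log\log n)$ and polynomial size tells $AER_1$ from $AER_0$ with accuracy $1-o(1)$.
\end{proposition}

Our lower bounds are conditional. Proving Corollary \ref{cor:aer} outright, even for constant depth, would show that logarithmic space is not contained in $\mathsf{TC}^0$, which is open. Also, the prediction in \cite{AS18} places no bound on the depth. We do not decide whether training from a random initialization succeeds once the net is deep enough to represent the answer.

\section{Other problems that are difficult for shallow nets}

Both statements below hold under the assumptions of Theorem \ref{thm:is}.

{\bf Coloring.} A proper coloring with $c$ colors has a class of density at least $1/c$. Applying Theorem \ref{thm:is} to each class shows that a net cannot color a random $d$-regular graph with $d/((1+\e)\ln d)$ colors. The chromatic number is about $d/(2\ln d)$ \cite{FL92}.

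{\bf Bipartite graphs.} Theorem \ref{thm:is} holds for each graph separately, and in particular for bipartite graphs of girth more than $2k+2$. There, breadth-first search finds an independent set of density $1/2$, while a net still stops at $(1+\e)(\ln d)/d$. So the net loses a factor of order $d/\ln d$ on a problem that is solvable in linear time.

\section{Proof techniques}

Section \ref{sec:tools} contains the reduction shared by all three theorems. We take many disjoint trees of depth $k$ and wire their consecutive levels through $\pi_1,\dots,\pi_k$. Up to isomorphism, this permutes the roots by the product of the $\pi_i$, and the random relabeling hides everything else. A net that notices the permutation of the roots therefore solves pointer chasing.

Theorems \ref{thm:is} and \ref{thm:ns} then take three steps.
\begin{enumerate}
\item Build $H$ on the vertices $v_1,\dots,v_m$ by switching edges of $G$. No switch affects the joint law of the labels far from it, or the law of any single label.
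\item Let $H$ evolve by resampling its edges. Non-signaling lets us carry an independent set along in small steps, as a reversible Markov chain.
\item Show that if the set stays large, the evolving graph contains a structure of exponentially small probability.
\end{enumerate}

For Theorem \ref{thm:aer}, we differentiate the acceptance probability in $\lambda$. At logarithmic degree, deep neighborhoods are typically not isomorphic. However, it suffices that two trees have the same level sizes and sign counts, as their levels are then exchangeable in law. The derivative is a sum of $n^2$ terms of weight $d/n$, so events of probability $1/n$ cannot be discarded. Most of the proof is spent accounting for them.

\section{Pointer chasing inside a graph}\label{sec:tools}

From now on $w=\lceil n^{1/20}\rceil$, and $k$ is out of reach for depth $\Delta$. This forces $k\to\infty$.

\begin{lemma}\label{lem:blind}
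Fix $C$. Consider a random net of depth at most $\Delta+C$ and size at most $n^C$, whose inputs are $k$ permutations of $[w]$. Suppose that it accepts with probability $\alpha$ on every input with product $(1\,2)$, and with probability $\alpha'$ on every input with product $(3\,4)$. Then $|\alpha-\alpha'|$ is negligible, uniformly over such random nets.
\end{lemma}

\begin{proof}
Suppose that $|\alpha-\alpha'|\ge n^{-c}$ for infinitely many $n$. Take $\lceil 2kw^2n^{2c}\rceil$ independent copies of the net, and compare the fraction that accept with $(\alpha+\alpha')/2$. By Hoeffding's inequality, the error probability on each input is less than $(w!)^{-k}$. So some fixed net of polynomial size and depth $\Delta+C+1$ tells the two products apart on all inputs.

We now use conjugation, as in Barrington's theorem \cite{Bar89}. Let $w'=\lfloor w/4\rfloor$, and take an instance of $\PC(w',\lfloor k/4\rfloor)$ with product $\rho$. Let its permutations act on the first coordinate of $[w']\times[4]$. Identify this set with a subset of $[w]$ so that the fiber over $1$ is $\{1,2,3,4\}$. The permutation $\theta=\rho^{-1}(1\,3)(2\,4)\rho$ moves only the fiber over $\rho^{-1}(1)$. Hence
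\[
\theta\,(3\,4)\,\theta=\begin{cases}(1\,2)&\text{if }\rho(1)=1,\\(3\,4)&\text{otherwise.}\end{cases}
\]
After absorbing the fixed permutations and padding with identities, this is a product of $k$ matrices whose entries are constants or input bits. We have thus solved $\PC(w',\lfloor k/4\rfloor)$. Multiplying a bounded number of product matrices then solves $\PC(w',k)$ with constant extra depth, a contradiction.
\end{proof}

\begin{definition}
A system of tracks in a graph $K$ consists of disjoint vertex sets $\{j\}\times(\Lambda_0\sqcup\dots\sqcup\Lambda_k)$ for $j\in[w]$, and parent maps $h_{j,i}:\Lambda_i\to\Lambda_{i-1}$. The set $\Lambda_0$ is a single point, which gives the root of each track. Each $(j,y)$ with $y\in\Lambda_i$ and $i\ge1$ is adjacent to $(j,h_{j,i}(y))$. The only other edges allowed at levels less than $k$ join a root to a vertex outside all tracks. They are called leads.
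\end{definition}

Given $\pi_1,\dots,\pi_k$ with product $\pi$, form $K[\pi_1,\dots,\pi_k]$ as follows. For all $j$, all $i\ge1$ and all $y\in\Lambda_i$, replace the edge from $(j,h_{j,i}(y))$ to $(j,y)$ by the edge from $(j,h_{j,i}(y))$ to $(\pi_i(j),y)$. Every entry of the new adjacency matrix is a constant or an entry of some $\pi_i$. So feeding this graph to a net adds no gates.

\begin{lemma}\label{lem:tracks}
Let $K'$ be obtained from $K$ by moving the leads of root $j$ to root $\pi(j)$ for all $j$, and giving the map $h_{j,i}$ to track $\pi_k\circ\dots\circ\pi_i(j)$. Then $K[\pi_1,\dots,\pi_k]$ is isomorphic to $K'$, by a map that fixes all vertices outside the tracks.
\end{lemma}

\begin{proof}
Let $\tau_i=\pi_k\circ\dots\circ\pi_{i+1}$, so that $\tau_0=\pi$ and $\tau_k$ is the identity. Map $(j,y)$ to $(\tau_i(j),y)$ for $y\in\Lambda_i$. This fixes level $k$ and sends root $j$ to root $\pi(j)$. Since $\tau_i\circ\pi_i=\tau_{i-1}$, it sends both $(j,h_{j,i}(y))$ and $(\pi_i(j),y)$ into track $\tau_{i-1}(j)$.
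\end{proof}

\section{Negative results for shallow nets}

\subsection{Proof of Theorem \ref{thm:is}}

We first show that non-signaling families cannot beat greedy. This step is unconditional.

\begin{proposition}\label{prop:ogp}
Let $0<\e\le1/8$. Let $d$ be large enough in terms of $\e$, let $m$ be large enough in terms of $\e$ and $d$, and let $k\ge1$ satisfy $d^{30k}\le m$. There is no non-signaling family $(\mu_H)_{H\in\Hc(m,d,k)}$ with error $e^{-m}$ in which every $\mu_H$ is the law of an independent set of $H$ of expected size at least $(1+4\e)m(\ln d)/d$.
\end{proposition}

\begin{proof}
Suppose that there is one. Set
\[
p=\frac{(1-\e)d}{m},\qquad \Phi=\frac{\ln d}{p},\qquad A=\lceil(1+\e)\Phi\rceil,\qquad b=\lfloor\e\Phi/4\rfloor,\qquad J=\lceil30/\e^2\rceil,
\]
and $\beta=d^{9k}$, so that $\beta\le m^{1/3}$.

{\it Passing to all graphs.} Given a graph $\Gamma$ on $[m]$, delete the edges at vertices of degree more than $d$. Then delete all remaining edges that lie on a cycle of length at most $2k+1$. Call the result $H(\Gamma)$, and let $U(\Gamma)$ be the set of endpoints of deleted edges. Let $\nu_\Gamma$ be the law of $Y=X\setminus U(\Gamma)$ for $X\sim\mu_{H(\Gamma)}$. Then $Y$ is independent in $\Gamma$.

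For $\Gamma\sim G(m,p)$, Chernoff's bound and a count of cycles give
\[
\E|U(\Gamma)|\le m(d+1)e^{-\e^2d/4}+d^{2k+2}\le\e\Phi/2 .
\]
So $\E|Y|\ge(1+4\e)(1-\e)\Phi-\e\Phi/2\ge(1+2\e)\Phi$. As $|Y|\le m$,
\begin{equation}\label{eq:succ}
\pp\{|Y|\ge A\}\ge\e\Phi/m\ge1/d.
\end{equation}

Let $\Gamma$ and $\Gamma'$ differ in one edge. After the first deletion step they differ in at most $2d+1$ edges. Changing one of those affects the second step only on edges within distance $k$ of it. Hence $H(\Gamma)$ and $H(\Gamma')$ differ in at most $3d^{k+3}$ edges. Pass from one to the other through their intersection, one edge at a time. This stays in $\Hc(m,d,k)$. Each step admits a coupling that changes at most $2d^{k+1}$ labels, except with probability $e^{-m}$. Also, $U$ changes by at most $6d^{k+3}+2$ vertices. So $\nu_\Gamma$ and $\nu_{\Gamma'}$ have a coupling with
\begin{equation}\label{eq:couple}
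\pp\{|Y\triangle Y'|>\beta\}\le\beta e^{-m}.
\end{equation}
Fix one such coupling for each unordered pair $\{\Gamma,\Gamma'\}$.

{\it A reversible chain.} Draw $\Gamma_0\sim G(m,p)$ and $Y_0\sim\nu_{\Gamma_0}$. Resample each pair of vertices at rate one, independently. Whenever the graph changes, update $Y$ by the conditional law of the chosen coupling. The same coupling is used in both directions, so $(\Gamma_t,Y_t)$ is a stationary reversible Markov chain. We observe it at the multiples of $\delta=1/(\beta d^3)$ in $[0,J]$. These are $L+1$ times, where $L=J\beta d^3$.

Let $P_t$ be the transition operator. Let $f$ be the indicator of $\{|Y|\ge A\}$, and let $\Pi$ be multiplication by $f$. The operator $Q=\Pi P_\delta\Pi$ is positive semidefinite, and $\langle f,Qf\rangle=\|P_{\delta/2}f\|^2\ge(\E f)^2$. Apply Jensen's inequality to the spectral measure of $f$, which has mass $\E f$. With \eqref{eq:succ}, this gives
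\begin{equation}\label{eq:alltimes}
\pp\{|Y_t|\ge A\text{ at all observed times}\}=\langle f,Q^Lf\rangle\ge d^{-(L+1)}\ge e^{-O(m^{1/3})}.
\end{equation}
Here and below, the constants may depend on $\e$ and $d$.

The number of changes of the graph in a time interval of length $\delta$ is at most $Z_0+2Z_1$. Here $Z_0$ counts the initially present edges that are resampled, and $Z_1$ counts the resamplings that return an edge. They are binomial and Poisson, with means at most $\delta dm/2$. So there are at most $3\delta dm$ changes, except with probability $2e^{-\delta dm/6}$. We have $3\delta dm\beta=3m/d^2\le b$. By \eqref{eq:couple}, consecutive observed sets therefore all differ in at most $b$ vertices, except with probability $e^{-\Omega(m^{2/3})}$.

Call the trajectory {\it steady} if all observed sets have size at least $A$ and consecutive ones differ in at most $b$ vertices. By \eqref{eq:alltimes}, this has probability at least $e^{-O(m^{1/3})}$. We finish by showing that it has probability $e^{-\Omega(m)}$.

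{\it The forbidden structure.} Start with a set $W$ of $A$ elements of $Y_0$. We maintain $|Y_t\cap W|\ge A-b$ at the observed times, stopping after $J$ extensions of $W$ or as soon as steadiness is violated. At a new observed time, $|Y_t\cap W|\ge A-2b$. If $|Y_t\cap W|<A-b$, then $|Y_t\setminus W|>b$, and we extend $W$ by $b$ elements of $Y_t\setminus W$. This restores the invariant. At all times $|W|\le A+Jb$.

Fix an integer $t<J$ and condition on the history up to time $t$. Each pair is an edge of $\Gamma_{t+1}$ with probability at least $p/2$, independently. So the probability that the current $W$ contains an independent set of $\Gamma_{t+1}$ of size $\lceil\Phi\rceil$ is at most
\[
2^{A+Jb}\,d^{-(\Phi-1)/4}\le d^{-\Phi/8}.
\]
Since $A-b\ge\Phi$, outside these events a steady trajectory makes an extension in every unit of time until it has made $J$ of them.

The $j$-th extension provides an observed time $t_j$, a set $C_j$ of $b$ new vertices, and a set $O_j$ of $A-2b$ vertices already in $W$, such that $\Gamma_{t_j}$ has no edge between $C_j$ and $O_j$. Different $j$ involve different pairs of vertices, and different pairs evolve independently. Also $p(A-2b)\ge(1+\e/2)\ln d$, and for large $d$ we have $\binom mA\le d^A$ and $\binom mb\le d^b$. So the expected number of such structures is at most
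\[
d^A\Big[(L+1)\,d^b\,2^{A+Jb}\,d^{-(1+\e/2)b}\Big]^J=(L+1)^J\,2^{J(A+Jb)}\,d^{A-J\e b/2}.
\]
As $A\le2\Phi$ and $b\ge\e\Phi/5$, the last factor is at most $d^{-\Phi}$. The middle factor is at most $d^{\Phi/2}$ for large $d$. Hence a steady trajectory has probability at most $Jd^{-\Phi/8}+(L+1)^Jd^{-\Phi/2}=e^{-\Omega(m)}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:is}]
It suffices to treat the threshold $(1+6\e)(\ln d)/d$ with $\e\le1/8$. With a constant number of extra layers, add a flag which checks that the output is an independent set of at least this density. Suppose that $s=1$ with probability at least $n^{-c}$ for infinitely many $n$, and restrict to those $n$.

The average of $\pp\{X_v=1\mid s=1\}$ over $v$ is at least $(1+6\e)(\ln d)/d$. So this probability is at least $(1+5\e)(\ln d)/d$ for $\Omega(n)$ vertices. Among them, greedily choose $m=\lceil\ln n\rceil$ that are $k$-tree-like and have disjoint balls of radius $k+1$. Note that $d^{30k}\le m$.

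Theorem \ref{thm:ns} gives a non-signaling family whose error is negligible, hence at most $e^{-m}$. By (ii), $\mu_H$ is supported on independent sets of $H$. By (i), their expected size is at least $(1+4\e)m(\ln d)/d$. This contradicts Proposition \ref{prop:ogp}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:is}]
Take $k=\lfloor\ln\ln n/(30\ln d)\rfloor$ in Lemma \ref{lem:reach}. In the configuration model, a given vertex fails to be $k$-tree-like with probability $O(d^{2k+4}/n)$, and the graph is simple with probability bounded away from zero. So with probability $1-o(1)$, a random $d$-regular graph has at most $\sqrt n$ such vertices. Its law is invariant under relabeling. Apply Theorem \ref{thm:is} to the graph with this property on which the net is most likely to succeed.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ns}}

\begin{lemma}\label{lem:switch}
Let $a_1a_2$ and $a_3a_4$ be edges of a $d$-regular graph $K$ on $n$ vertices. Suppose that once they are removed, the non-backtracking walks of length at most $k$ from $a_1,\dots,a_4$ all have distinct endpoints. Let $T_1,\dots,T_4$ be the four sets of endpoints. Let $M$ be a set of $O(\log n)$ vertices that meets at most one $T_i$. Suppose also that $K$ has $w$ vertices that are $k$-tree-like and whose balls of radius $k+1$ are disjoint from each other, from $M$ and from the $T_i$.

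Run $\N$ on the three graphs obtained by pairing $a_1,\dots,a_4$ in the three possible ways. The three laws of $(s,(X_v)_{v\in M})$ are at negligible total variation distance from each other.
\end{lemma}

\begin{proof}
The hypotheses are the same for the three graphs, so we may assume that $M$ avoids $T_2$, $T_3$ and $T_4$. Let $K_i$ be the graph in which $a_1$ is paired with $a_i$. By symmetry, it suffices to compare $K_2$ and $K_4$.

In $K_3$, let $T_3$ and $T_2$ be tracks $1$ and $2$, with leads to $a_1$ and $a_4$. Each of the tracks $3,\dots,w$ is the subtree below one neighbor of one of the given tree-like vertices, with a lead to that vertex. All tracks are complete $(d-1)$-ary trees, so we can give them the same parent maps. Let $K^\circ$ be $K_3$ with the leads of tracks $3$ and $4$ exchanged. By Lemma \ref{lem:tracks}, $K_3[\pi_1,\dots,\pi_k]$ is isomorphic to $K_2$ if the product is $(1\,2)$, and to $K^\circ$ if it is $(3\,4)$. Both isomorphisms fix $M$.

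Any event on $(s,(X_v)_{v\in M})$ involves $O(\log n)$ bits, so it is computed in depth two and polynomial size. Running $\N$ on $K_3[\pi_1,\dots,\pi_k]$ and testing the event is therefore a random net as in Lemma \ref{lem:blind}. Choosing the event that attains the total variation distance shows that $K_2$ and $K^\circ$ give negligibly different laws. The same argument with $T_4$ in place of $T_2$ compares $K_4$ with $K^\circ$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ns}]
Let $H\in\Hc(m,d,k)$. For each $i$, assign distinct neighbors of $v_i$ to the edges of $H$ at $i$, uniformly at random. For each edge $ij$ of $H$, with assigned neighbors $x$ of $v_i$ and $y$ of $v_j$, replace $v_ix$ and $v_jy$ by $v_iv_j$ and $xy$. The resulting graph $G_H$ is simple and $d$-regular, and it induces $H$ on $v_1,\dots,v_m$. Let $\mu_H$ be the law of $(X_{v_1},\dots,X_{v_m})$ given $s=1$, when $\N$ is run on $G_H$. Then (ii) holds.

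Suppose that $H+ij\in\Hc(m,d,k)$. A uniform assignment for $H+ij$ restricts to a uniform assignment for $H$. Under this coupling, $G_{H+ij}$ arises from $G_H$ by re-pairing the four vertices $v_i,x,v_j,y$. We check the hypotheses of Lemma \ref{lem:switch}.

The walks from $x$ and $y$ stay in the subtrees of $G$ below these two vertices. The walks from $v_i$ and $v_j$ follow edges of $H$, and may then descend into the subtree below an unassigned neighbor. Their endpoints are distinct because $H+ij$ has no cycle of length at most $2k+1$. All these walks stay inside the balls of radius $k+1$ around $v_1,\dots,v_m$ in $G$. Since $(w+m)d^{2k+3}=o(n)$, we can greedily choose $w$ further $k$-tree-like vertices whose balls avoid these balls and each other. Their balls are the same in $G_H$ as in $G$.

First take $M$ to be a single vertex $v_l$, which meets at most one of the four disjoint sets. Building $H$ one edge at a time takes at most $md/2$ steps. So the laws of $(s,X_{v_l})$ on $G$ and on $G_H$ differ negligibly. In particular $\pp\{s=1\}\ge n^{-O(1)}$ on $G_H$, so negligible distances remain negligible after conditioning on $s=1$. This proves (i).

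Next take $M$ to be the set of $v_l$ such that $l$ is at $H$-distance more than $k$ from $\{i,j\}$. It meets none of the four sets, and the lemma gives the non-signaling property.
\end{proof}

\subsection{Proof of Theorem \ref{thm:aer}}

Let $p=d/n$ and $g=\lceil r\rceil-1$, so that $g\ge5k$. A cycle is {\it short} if its length is at most $g$. We write $B(x,t)$ for the ball of radius $t$ around $x$, and $\tO(z)$ for a quantity bounded in absolute value by $n^{o(1)}z$. An event holds {\it overwhelmingly} if it fails with negligible probability.

Fix $\sigma$, and put $\sigma_e=\sigma_u\sigma_v$ for $e=uv$. Let $G$ have independent edges with probabilities
\[
p_e=1-\exp(-p(1+\lambda\sigma_e)).
\]
Using these in place of $p(1+\lambda\sigma_e)$ costs $O(p^3)$ in $\chi^2$-divergence per pair, hence $\tO(n^{-1/2})$ in total variation. Let $F(G)$ be the probability that the net accepts after $G$ is pruned and randomly relabeled. The function $F$ is invariant under isomorphism, and
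\[
\frac{\mathrm d}{\mathrm d\lambda}\E F(G)=p\sum_e\sigma_e\,\E[F(G+e)-F(G)]=T_{\rm close}+T_{\rm far}.
\]
Here the two terms restrict the expectation to $\dist(u,v)<g$ and to $\dist(u,v)\ge g$, for $e=uv$. We show that both are $\tO(1)$ for all $\lambda$, and $\tO(n^{-1/20})$ when
\begin{equation}\label{eq:bulk}
|\lambda|\le1-n^{-1/20}.
\end{equation}
The bounds are uniform in $\lambda$, so integrating proves the theorem.

\subsubsection{Local counts}

Call a graph {\it tame} if its degrees are at most $D=10d+(\ln n)^2$. The graph $G$ is tame except with probability $e^{-\Omega(\ln^2n)}$. So the other graphs can be ignored in expectations of quantities bounded by $n^{O(g)}$. In a tame graph, balls of radius $O(g)$ have $\tO(1)$ vertices. Counting cycles with a path attached shows that the expected number of $x$ for which $B(x,g)$ contains a cycle is $\tO(1)$.

A {\it local count} is a sum $Z=\sum_xz_x$ in which $z_x$ is determined by the labeled graph induced on $B(x,2g)$, is $\tO(1)$ on tame graphs, and is always bounded by $n^{O(g)}$.

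\begin{lemma}\label{lem:conc}
A local count satisfies $|Z-\E Z|=\tO(\sqrt n)$, both overwhelmingly and in expectation. If all $z_x\in\{0,1\}$, then $\Var Z=\tO(1+\E Z)$.
\end{lemma}

\begin{proof}
Deleting an edge of a tame graph leaves it tame and changes $Z$ by $\tO(1)$. So $Z$ is $\tO(1)$-Lipschitz on tame graphs for the Hamming distance, and extends from them to all graphs with the same constant. Since $\sum_ep_e=\tO(n)$, the first claim follows from Bernstein's inequality for the edge-exposure martingale of the extension \cite{McD98}.

The Efron--Stein inequality gives $\Var Z\le\sum_ep_e\E(Z(G+e)-Z(G))^2$. Let $Z_e$ count the $x$ with $z_x=1$ within distance $2g$ of an end of $e$. For tame $G$, the square is $\tO(Z_e(G+e)+Z_e(G))$. Moreover $\sum_ep_e\E Z_e(G+e)=\E\sum_{e\in G}Z_e(G)$. For tame $G$, both $\sum_{e\in G}Z_e(G)$ and $\sum_ep_eZ_e(G)$ are $\tO(Z)$, and the second claim follows.
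\end{proof}

\subsubsection{Close pairs}

A tame graph has $\tO(n)$ close pairs, so $T_{\rm close}=\tO(1)$. Now assume \eqref{eq:bulk}. Adjacent pairs contribute nothing. Unless $B(u,g)$ contains a cycle, the indicator of $2\le\dist(u,v)<g$ equals the number of paths from $u$ to $v$ with length in $[2,g-1]$. Hence
\[
T_{\rm close}=p\sum_\alpha\sigma_{e}\,\pp\{\alpha\subseteq G\}\,\E[F(G+\alpha+e)-F(G+\alpha)]+\tO(1/n),
\]
where $\alpha$ ranges over the paths of these lengths in the complete graph, and $e=e(\alpha)$ joins the ends of $\alpha$. Note that $\sum_\alpha\pp\{\alpha\subseteq G\}=\tO(n)$.

With probability $1-\tO(1/n)$, no path of $G$ of length at most $g$ joins two vertices of $\alpha$. Then the cycle $\alpha+e$ shares no edge with another short cycle. So pruning deletes one uniform edge $e'$ of it, independently of the other deletions. Thus $F(G+\alpha+e)$ is the average of $F(G+\alpha')$ over the paths $\alpha'=\alpha+e-e'$, one of which is $\alpha$ itself.

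Orient each path arbitrarily, and let $Z_{\alpha'}$ count the oriented paths of $G$ with the same sequence of signs as $\alpha'$. This is a local count. By symmetry, $\E F(G+\alpha')=\E[FZ_{\alpha'}]/\E Z_{\alpha'}$. By \eqref{eq:bulk}, $\E Z_{\alpha'}=(p_e/p_{e'})\E Z_\alpha\ge n^{-1/20}\E Z_\alpha/4$. So Lemma \ref{lem:conc} gives
\[
\E F(G+\alpha')-\E F(G)=\tO(n^{11/20})/\E Z_\alpha .
\]
The probabilities $\pp\{\alpha\subseteq G\}$ for one sign sequence add up to at most $\E Z_\alpha$, and there are at most $2^{g+1}=n^{o(1)}$ sign sequences. Therefore $T_{\rm close}=\tO(n^{-9/20})$.

\subsubsection{Moving the ends of an edge}

Let $R=k+\lfloor g/2\rfloor$, and call $x$ {\it good} if $B(x,R)$ induces a tree. No short cycle then meets $B(x,k)$. The {\it layers} of $x$ are the sets of vertices at distance $0,1,\dots,k$ from it. The {\it profile} of a good vertex $x$ lists, for each layer, the numbers of vertices with sign $\sigma_x$ and with sign $-\sigma_x$. At most $(D^k+1)^{2k}=n^{o(1)}$ profiles occur in tame graphs, and sums over profiles run over these.

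Give the vertices independent uniform marks in $[0,1]$. A {\it candidate} is a vertex with mark at most $q=n^{-1/20}$. It is {\it isolated} if it is good and no other candidate is at distance less than $g$ from it. Given an ordered far pair $(u,v)$, a {\it spare} is an isolated candidate at distance at least $2g$ from both $u$ and $v$.

If $u$ is good and there are at least $w$ spares with its profile, let $u^*$ be the one with the lowest mark. Otherwise let $u^*=u$. Define $v^*$ in the same way, using the second lowest mark.

\begin{lemma}\label{lem:move}
Uniformly in $u$ and $v$, the quantity $\E[\one\{\dist(u,v)\ge g\}(F(G+uv)-F(G+u^*v^*))]$ is negligible.
\end{lemma}

\begin{proof}
Fix the marks, and suppose that $(u,v)$ is far. Call {\it roots} the spares and those of $u,v$ that are good. Roots are at distance at least $g$ from each other. The {\it skeleton} records the roots, their layers, and all edges that are not inside a ball $B(x,k)$ around a root $x$. It determines $u^*$ and $v^*$. To recover $G$, one needs the parent maps between consecutive layers of each root.

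We claim that every choice of parent maps gives a graph with the same skeleton, in which $(u,v)$ is far. It suffices to change the maps of one root $x$. This preserves all distances from $x$, and $x$ stays good. Since $g-k>R$, it also preserves $B(y,R)$ and the graph induced on it whenever $\dist(x,y)\ge g$. A path from $y$ to $z$ that is created or destroyed meets $B(x,k)$, so its length is at least
\begin{equation}\label{eq:detour}
\dist(x,y)+\dist(x,z)-2k.
\end{equation}
It follows that $(u,v)$ stays far, and that $x$ stays a root.

Now let $c\ne x$ be a candidate. If $x\in\{u,v\}$ and $\dist(x,c)<2g$, then $c$ is a spare in neither graph. In all other cases $\dist(x,c)\ge g$, so the goodness and the layers of $c$ are preserved. In these cases \eqref{eq:detour} is at least $3g-2k\ge2g$ for a path from $c$ to $\{u,v\}\setminus\{x\}$. It is at least $2g-2k\ge g$ for a path from $c$ to a candidate other than $x$. So $c$ is a spare in both graphs or in neither, which proves the claim.

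Given the skeleton, a choice of parent maps therefore has probability proportional to the product of $p_e/(1-p_e)$ over its edges. This weight depends only on $\sigma_e$. For roots with the same profile, identify their layers by bijections that preserve signs relative to the root. The parent maps are then independent, and identically distributed at each level.

We compare $uv$ with $uv^*$, and then $uv^*$ with $u^*v^*$. In a nontrivial comparison, one end $y$ is fixed and the other moves from a root $x_1$ to a root $x_2$ with the same profile. Add $w-2$ further spares $x_3,\dots,x_w\ne y$ with that profile. All $x_j$ are at distance at least $g$ from $y$, so an edge $yx_j$ creates no short cycle. Hence the pruning involves only edges of the skeleton, and its law is determined by the skeleton.

Sample the parent maps and the pruning, and add the edge $yx_1$. Call the result $K$. The balls $B(x_j,k)$ form a system of tracks in $K$ with a single lead. Run the net on $K[\pi_1,\dots,\pi_k]$. Permuting the parent maps among the tracks preserves their law. So by Lemma \ref{lem:tracks}, the acceptance probability is $\E[F(G+yx_2)\mid\text{skeleton}]$ if the product is $(1\,2)$, and $\E[F(G+yx_1)\mid\text{skeleton}]$ if it is $(3\,4)$. Apply Lemma \ref{lem:blind} and average over the skeleton and the marks.
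\end{proof}

\subsubsection{Far pairs}

Put $\Psi(u,v)=F(G+u^*v^*)-F(G)$. By Lemma \ref{lem:move}, up to a negligible error,
\[
T_{\rm far}=\frac p2\,\E\sum_{(u,v)\text{ far}}\sigma_u\sigma_v\Psi(u,v).
\]
Let $V_a$ be the set of good vertices with profile $a$. Let $\nu_a=\E|V_a|$ and $M_a=\sum_{x\in V_a}\sigma_x$. Exchanging the two communities shows that $\E M_a=0$. Apply Lemma \ref{lem:conc} to the two communities separately. It gives $\E M_a^2=\tO(1+\nu_a)$. It also shows that, overwhelmingly, $M_a$, $|V_a|-\nu_a$ and the number of vertices that are not good are all $\tO(\sqrt n)$. We assume these bounds, and that $G$ is tame.

{\it Exceptional vertices.} Call $a$ {\it large} if $|V_a|\ge n^{1/4}$. Then $V_a$ has $n^{1/4-o(1)}$ members with disjoint balls of radius $g$, and each is independently an isolated candidate with probability at least $q/2$. So overwhelmingly every large profile has at least $n^{1/6}$ isolated candidates. It then has at least $w$ spares for every far pair. Let $\rho_a$ and $\rho'_a$ be its isolated candidates with the lowest and second lowest marks.

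Let $S$ be the set of vertices that are not good, or do not have a large profile, or are within distance $2g$ of some $\rho_a$ or $\rho'_a$. Then $\E|S|=\tO(n^{1/4})$, and $|S|=\tO(\sqrt n)$ overwhelmingly. For a far pair with $u\in V_a\setminus S$ and $v\in V_b\setminus S$, we have $(u^*,v^*)=(\rho_a,\rho'_b)$.

Fix any $u$. For each profile, list the $w$ isolated candidates with the lowest marks among those at distance at least $2g$ from $u$, or all of them if there are fewer. Suppose that $v\notin S$ is at distance at least $2g$ from $u$ and from all listed vertices. Then $\Psi(u,v)$ depends on $v$ only through its profile. This excludes $\tO(\sqrt n)$ vertices $v$, and each $M_b$ is $\tO(\sqrt n)$. Hence
\[
\sum_{v:\,(u,v)\text{ far}}\sigma_v\Psi(u,v)=\tO(\sqrt n).
\]
The same bound holds with $u$ and $v$ exchanged, and with $\Psi$ replaced by the indicator of $V_a\times V_b$. So in each of these double sums, the pairs that meet $S$ contribute $\tO(|S|\sqrt n)$. Let $Q_{ab}$ be the sum of $\sigma_u\sigma_v$ over the far pairs in $V_a\times V_b$. We obtain
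\begin{equation}\label{eq:far}
T_{\rm far}=\frac p2\sum_{a,b}\E\big[\one\{a,b\text{ large}\}\,Q_{ab}\,(F(G+\rho_a\rho'_b)-F(G))\big]+\tO(n^{-1/4}).
\end{equation}

{\it Rare profiles.} We have $Q_{ab}=M_aM_b+\tO(\min(|V_a|,|V_b|))=\tO(n)$, so $T_{\rm far}=\tO(1)$ for all $\lambda$. If $\min(\nu_a,\nu_b)<n^{9/10}$, then $\E|Q_{ab}|=\tO(n^{19/20})$ by Cauchy--Schwarz. Such terms contribute $\tO(n^{-1/20})$ to \eqref{eq:far}.

{\it Frequent profiles.} Finally, assume \eqref{eq:bulk} and $\nu_a,\nu_b\ge n^{9/10}$. Then $a$ and $b$ are overwhelmingly large. Condition on $G$. For $x\in V_a$ and $y\ne x$, the probability that $x$ has one of the two lowest marks in $V_a$ and that $y$ is a candidate is at most $2q/(|V_a|-1)$. So these two vertices of $V_a$ are isolated candidates with probability $1-\tO(q)$, and likewise for $V_b$. Thus $(\rho_a,\rho'_b)$ is within $\tO(q)$ in total variation of a uniform pair $(u,v)\in V_a\times V_b$. At a cost of $\tO(n^{-1/20})$ in \eqref{eq:far}, we may replace $G+\rho_a\rho'_b$ by $G^+=G+uv$.

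To compare the laws of $G^+$ and $G$, define
\[
Z(G)=\sum_{(u,v):\,uv\in G}\frac{1-p_{uv}}{p_{uv}}\,\one\{u\in V_a(G-uv),\ v\in V_b(G-uv)\}.
\]
For any $\psi$ with values in $[0,1]$, $\E[Z\psi]$ is the expected sum of $\psi(G+uv)$ over the distinct non-adjacent pairs in $V_a\times V_b$. The number of these pairs is overwhelmingly $(1+\tO(n^{-2/5}))\nu_a\nu_b$, and so is $|V_a||V_b|$. Hence
\[
\E\psi(G^+)=\frac{\E[Z\psi]}{\nu_a\nu_b}+\tO(n^{-2/5}).
\]
By \eqref{eq:bulk}, $Z/n^{21/20}$ is a local count. So $\E|Z-\E Z|=\tO(n^{31/20})=\tO(n^{-1/4})\nu_a\nu_b$. Taking $\psi=1$ shows that $\E Z=(1+\tO(n^{-2/5}))\nu_a\nu_b$. It follows that the laws of $G^+$ and $G$ are within $\tO(n^{-1/4})$ in total variation.

Adding an edge changes $M_a$, $M_b$ and the sum over close pairs by $\tO(1)$. So overwhelmingly $Q_{ab}(G^+)-Q_{ab}(G)=\tO(\sqrt n)$, and both values are $\tO(n)$. Therefore
\[
\E[Q_{ab}(G)(F(G^+)-F(G))]=\E[(Q_{ab}F)(G^+)]-\E[(Q_{ab}F)(G)]+\tO(\sqrt n)=\tO(n^{3/4}).
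\]
Substituting in \eqref{eq:far} gives $T_{\rm far}=\tO(n^{-1/20})$ under \eqref{eq:bulk}. This completes the proof of Theorem \ref{thm:aer}. \qed

\section{Matching constructions}

\begin{proof}[Proof of Proposition \ref{prop:pos}]
(a) Lauer and Wormald \cite{LW07} analyze the following algorithm. In each round, select each remaining vertex with a small fixed probability. Keep the selected vertices that have no selected neighbor, and remove all selected vertices and their neighbors. They show that for every $\eta>0$, a suitable probability and a constant number of rounds keep each vertex with probability at least
\[
\tfrac12\big(1-(d-1)^{-2/(d-2)}\big)-\eta,
\]
provided a large enough ball of constant radius around it is a tree. The first term is asymptotic to $(\ln d)/d$. Decisions at distant vertices are independent, so the size of the set concentrates by Chebyshev's inequality. By averaging, we can fix the random choices. Each round is then a net of constant depth.

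(b) With probability $1-o(1)$, $G(n,10\ln n/n)$ is connected with diameter $O(\ln n)$ \cite{CL01}, and a first moment bound shows that its short cycles are disjoint. In that case the ends of each pruned edge remain joined by a path of length less than $r$. So $AER_0$ has diameter at most $(\ln n)^2$ with probability $1-o(1)$, whereas $AER_1$ is disconnected. Add the identity to the adjacency matrix, take its Boolean square $O(\log\log n)$ times, and accept if all entries are $1$.
\end{proof}

\begin{thebibliography}{AMSS12}\small

\bibitem[ABL24]{ABL24} E.~Abbe, S.~Bengio, A.~Lotfi, C.~Sandon, O.~Saremi. How far can transformers reason? The globality barrier and inductive scratchpad. arXiv:2406.06467.

\bibitem[AF14]{AF14} H.~Arfaoui, P.~Fraigniaud. What can be computed without communications? {\it SIGACT News}, 2014.

\bibitem[AMSS12]{AMSS12} M.~Anderson, D.~van Melkebeek, N.~Schweikardt, L.~Segoufin. Locality from circuit lower bounds. {\it SIAM J.\ Comput.}, 2012.

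\bibitem[AR23]{AR23} M.~C.~Angelini, F.~Ricci-Tersenghi. Modern graph neural networks do worse than classical greedy algorithms in solving combinatorial optimization problems like maximum independent set. {\it Nature Machine Intelligence}, 2023.

\bibitem[AS18]{AS18} E.~Abbe, C.~Sandon. Provable limitations of deep learning. arXiv:1812.06369.

\bibitem[AS20]{AS20} E.~Abbe, C.~Sandon. Poly-time universality and limitations of deep learning. arXiv:2001.02992.

\bibitem[ASW19]{ASW19} S.~Assadi, X.~Sun, O.~Weinstein. Massively parallel algorithms for finding well-connected components in sparse graphs. {\it PODC}, 2019.

\bibitem[Bar89]{Bar89} D.~A.~Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in $NC^1$. {\it J.\ Comput.\ Syst.\ Sci.}, 1989.

\bibitem[CDP21]{CDP21} A.~Czumaj, P.~Davies, M.~Parter. Component stability in low-space massively parallel computation. arXiv:2106.01880.

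\bibitem[CL01]{CL01} F.~Chung, L.~Lu. The diameter of sparse random graphs. {\it Adv.\ Appl.\ Math.}, 2001.

\bibitem[CM87]{CM87} S.~Cook, P.~McKenzie. Problems complete for deterministic logarithmic space. {\it J.\ Algorithms}, 1987.

\bibitem[FGG20]{FGG20} E.~Farhi, D.~Gamarnik, S.~Gutmann. The quantum approximate optimization algorithm needs to see the whole graph: a typical case. arXiv:2004.09002.

\bibitem[FL92]{FL92} A.~Frieze, T.~{\L}uczak. On the independence and chromatic numbers of random regular graphs. {\it J.\ Combin.\ Theory B}, 1992.

\bibitem[Gam23]{Gam23} D.~Gamarnik. Barriers for the performance of graph neural networks (GNN) in discrete random structures. {\it PNAS}, 2023.

\bibitem[GJW24]{GJW24} D.~Gamarnik, A.~Jagannath, A.~S.~Wein. Hardness of random optimization problems for Boolean circuits, low-degree polynomials, and Langevin dynamics. {\it SIAM J.\ Comput.}, 2024.

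\bibitem[GKM09]{GKM09} C.~Gavoille, A.~Kosowski, M.~Markiewicz. What can be observed locally? {\it DISC}, 2009.

\bibitem[GKU19]{GKU19} M.~Ghaffari, F.~Kuhn, J.~Uitto. Conditional hardness results for massively parallel computation from distributed lower bounds. {\it FOCS}, 2019.

\bibitem[GS00]{GS00} M.~Grohe, T.~Schwentick. Locality of order-invariant first-order formulas. {\it ACM Trans.\ Comput.\ Logic}, 2000.

\bibitem[GS17]{GS17} D.~Gamarnik, M.~Sudan. Limits of local algorithms over sparse random graphs. {\it Ann.\ Probab.}, 2017.

\bibitem[HS25]{HS25} B.~Huang, M.~Sellke. Strong low degree hardness for stable local optima in spin glasses. Preprint, 2025.

\bibitem[Kar76]{Kar76} R.~M.~Karp. The probabilistic analysis of some combinatorial search algorithms. In {\it Algorithms and Complexity}, 1976.

\bibitem[LW07]{LW07} J.~Lauer, N.~Wormald. Large independent sets in regular graphs of large girth. {\it J.\ Combin.\ Theory B}, 2007.

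\bibitem[McD98]{McD98} C.~McDiarmid. Concentration. In {\it Probabilistic Methods for Algorithmic Discrete Mathematics}, 1998.

\bibitem[MS23]{MS23} W.~Merrill, A.~Sabharwal. The parallelism tradeoff: limitations of log-precision transformers. {\it Trans.\ ACL}, 2023.

\bibitem[NS22]{NS22} D.~Nanongkai, M.~Scquizzato. Equivalence classes and conditional hardness in massively parallel computations. arXiv:2001.02191.

\bibitem[Ros24]{Ros24} B.~Rossman. Formula size-depth tradeoffs for iterated sub-permutation matrix multiplication. arXiv:2406.16015.

\bibitem[RV17]{RV17} M.~Rahman, B.~Vir\'ag. Local algorithms for independent sets are half-optimal. {\it Ann.\ Probab.}, 2017.

\bibitem[SBK22]{SBK22} M.~Schuetz, J.~K.~Brubaker, H.~Katzgraber. Combinatorial optimization with physics-inspired graph neural networks. {\it Nature Machine Intelligence}, 2022.

\bibitem[SHT24]{SHT24} C.~Sanford, D.~Hsu, M.~Telgarsky. Transformers, parallel computation, and logarithmic depth. arXiv:2402.09268.

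\bibitem[VV25]{VV25} N.~Vafa, V.~Vaikuntanathan. Symmetric perceptrons, number partitioning and lattices. {\it STOC}, 2025.

\bibitem[Wei22]{Wei22} A.~S.~Wein. Optimal low-degree hardness of maximum independent set. {\it Math.\ Stat.\ Learn.}, 2022.

\end{thebibliography}

\end{document}
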